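\documentclass[amsmath,amssymb,pre]{revtex4}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newenvironment{pf}{\par\noindent\emph{Proof.} }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Duality to all orders at the freezing transition of logarithmically correlated Gaussian fields}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the renormalization group (RG) for the extremes of logarithmically correlated Gaussian fields. Its fixed line is labeled by an inverse temperature $\beta<1$ and ends at the freezing point $\beta=1$. Fyodorov, Le Doussal and Rosso found in solvable models that this line is invariant under $\beta\to1/\beta$, and conjectured that this duality is tied to freezing. We prove the duality to all orders at $\beta=1$, in every dimension and without integrability. The field is the sum of a scale invariant field and an independent Lipschitz Gaussian field on a bounded domain, which covers the nondegenerate logarithmic covariances with smooth remainder. After centering, the fixed point distribution has an asymptotic expansion in integer powers of $Q-2$, where $Q=\beta+1/\beta$. For $Q<2$, where $\beta$ is complex, the same series gives the law of the highest line of slope $Q$ above which the field stays, at some point, on all scales. On both sides the suitably truncated series is accurate to $\exp(-c|Q-2|^{-1/3})$. Its convergence is left open.
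\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{S:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The extreme value statistics of independent variables is organized by a one-parameter family of limit laws \cite{FT}. Gy\"orgyi, Moloney, Ozog\'any, R\'acz and Droz \cite{GMORD} treated this family as the fixed line of a renormalization group (RG). They showed that slowly decaying corrections are tangent to the line, so that their shape is found by differentiating the limit law in its parameter. They singled out strongly correlated variables as the main challenge for the method, and raised the possibility that there, too, corrections can be calculated from limit distributions.

For Gaussian signals, the departure from independent behavior begins with logarithmic correlations, as in $1/f$ noise and the two-dimensional free field. Here the fixed line consists of the generating functions
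\begin{equation}
g_\beta(y)=\E\exp\left(-e^{-\beta y}Z_\beta\right),\qquad 0<\beta<1,
\label{eq:g}
\end{equation}
where $Z_\beta$ is the partition function of the field at inverse temperature $\beta$. The line ends at $\beta=1$. For $\beta\ge1$ the centered generating function freezes at the limit law of the maximum. This was predicted in \cite{DS,CLD,FB} and is now proved for wide classes of fields \cite{Madaule,MRV,BL}.

Fyodorov, Le Doussal and Rosso \cite{FLR} noticed that the exact formulas for $g_\beta$ on the circle and on the interval are invariant, up to a shift of $y$, under the formal substitution $\beta\to1/\beta$. As they pointed out, this has a concrete consequence: every odd power of $\ln\beta$ is absent from the expansion at the freezing point. They conjectured that freezing and duality go together, and this freezing-duality conjecture has since served to predict extreme statistics \cite{FLD,Cao}.

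To our knowledge, the duality has been available only where an exact solution or a closed equation exists. On trees, $g_\beta$ solves a traveling wave equation that contains $\beta$ only through the speed \cite{DS,Cao}
\begin{equation}
Q=\beta+1/\beta .
\label{eq:Q}
\end{equation}
In Euclidean space the duality can be read off from the formulas of conformal field theory in one and two dimensions \cite{Remy,RZ,KRV}. For a general field, what is known at the freezing point is the leading order, namely that $Z_\beta/(1-\beta)$ converges as $\beta\uparrow1$ \cite{APS,Powell}.

In this paper we prove the duality to all orders, in any dimension, for a scale invariant field plus an independent Lipschitz Gaussian field on a bounded domain. We also find that the fixed line can be followed past its end. Values $Q<2$ correspond to $|\beta|=1$, and we show that the expansion of \eqref{eq:g} continued to these values describes a real extreme value problem. That problem asks whether the field stays above a line of slope $Q$ on all scales at some point. Its analogue on a tree is survival in the presence of an absorbing wall, where the critical wave is known to appear at leading order \cite{DSi,BBS}. In two dimensions such points are the singular points of the model proposed in \cite{GHPR} for Liouville gravity with $Q<2$. Near $Q=2$ we thus obtain a link between the singular points and the continuation of the partition function to complex $\beta$. All shape corrections in this problem are determined by the fixed line, in the spirit of \cite{GMORD}. We do not prove that the series converges, which an exact analytic duality would require.

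The RG transformation and the main theorem are presented in Sec.~\ref{S:rg}. In Sec.~\ref{S:lin} we show that the tail of a fixed point nearly solves a linear differential equation in which only $Q$ appears. The whole distribution is reconstructed from this tail in Sec.~\ref{S:stop}. There we adapt the stopping lines of branching processes \cite{Neveu}, with local Poisson approximation in the manner of \cite{AGG} replacing the independence of branches. Matching the two descriptions leaves one scalar equation, which is solved for complex $Q$ in Sec.~\ref{S:cont}. General covariances, cumulants and the example of $1/f$ noise are discussed in Sec.~\ref{S:ex}, and Sec.~\ref{S:end} lists open questions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Renormalization group transformation and its fixed line}
\label{S:rg}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

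\subsection{The fields}
\label{S:fields}

Let $k\ge0$ be a radial, positive definite $C^4$ function on $\R^d$ that vanishes outside the unit ball, with $k(0)=1$. The scale invariant field is the continuous centered Gaussian process with
\begin{equation}
\E\,X_t(x)X_{t'}(x')=2\int_0^{\min(t,t')}k\left(e^{s/d}(x-x')\right)ds .
\label{eq:X}
\end{equation}
At each point it is a Brownian motion of variance $2t$, and its restrictions to sets at distance at least one are independent. Let $\F_t$ be generated by $X_s$, $s\le t$. The increments after time $t$, dilated in space by $e^{t/d}$, form a copy of $X$ independent of $\F_t$.

We observe the field $\Gamma+X$ on a domain $D$. Here $\Gamma$ is a Gaussian field on $D$, independent of $X$, with Lipschitz paths and arbitrary mean. The domain is either the closure of a bounded open set with Lipschitz boundary, or a flat torus of integer side at least $4$. On a torus, \eqref{eq:X} is read with the periodic distance. This leaves the law of $X$ on a unit cube unchanged, and the arguments below apply without modification.

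We use three standard consequences of the Dudley and Borell inequalities \cite{AT}.
\begin{itemize}
\item The sum $\|\Gamma\|$ of the supremum norm and the Lipschitz constant of $\Gamma$ has a Gaussian tail.
\item So do, uniformly in $t$, the suprema of $e^{-t/d}|\nabla X_t|$ and of $|X_{t+s}-X_t|$ over a cube of side $e^{-t/d}$ and a bounded range of $s$.
\item For $t\ge1$ we have $\sup_{s\le t}\sup_D|X_s|\le Ct$ with probability at least $1-Ce^{-t}$.
\end{itemize}

\subsection{The fixed line}

The RG acts on random functions $H$ with values in $[-\infty,\infty)$. It compresses the volume by $e^t$ and adds the missing long wavelength modes,
\begin{equation}
[\hat R_tH](x)=X_t(x)+H(e^{t/d}x),
\label{eq:rg}
\end{equation}
with $X_t$ independent of $H$. Without the first term, and for independent values of $H$, it would raise the distribution of the maximum to the power $e^t$, as in \cite{GMORD}.

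The fixed points are built from multiplicative chaos \cite{Kahane,Ber}. For $0<\beta<1$ the measures $e^{\beta X_t(x)-\beta^2t}dx$ converge almost surely to a measure $\mu_\beta$, whose mean is Lebesgue measure. Almost surely $\mu_\beta$ charges every cube, and $X_t(x)/t\to2\beta$ for $\mu_\beta$-almost every $x$. The partition function is
\begin{equation}
Z_\beta=\int_De^{\beta\Gamma}d\mu_\beta=\lim_{t\to\infty}e^{-\beta^2t}\int_De^{\beta(\Gamma+X_t)}dx .
\end{equation}
As in \cite{FLR}, the normalizing factor does not depend on $x$.

Let $Q>2$, and let $\beta<1$ solve \eqref{eq:Q}. Given $X$, take a Poisson process of points $(x,y)$ with intensity $\mu_\beta(dx)\,\beta e^{-\beta y}dy$. Let $H_Q(x)$ be the largest height $y$ of a point at $x$, or $-\infty$ if there is none. Now map each point to $(e^{t/d}x,\,y-X_t(x)+Qt)$. Since $\beta Q=\beta^2+1$, the new intensity has the same form, with the chaos built from the increments after time $t$. Hence $\hat R_tH_Q$ has the law of $H_Q+Qt$.

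For $1<Q<2$ we define instead
\begin{equation}
H_Q(x)=\inf_{s\ge0}\left[X_s(x)-Qs\right].
\label{eq:wall}
\end{equation}
This is a fixed point of speed $Q$ for the RG supplemented by a cutoff at height zero. In both cases the quantity of interest is
\begin{equation}
M_Q=\sup_{x\in D}\left[\Gamma(x)+H_Q(x)\right].
\end{equation}
For $Q>2$ its distribution function is exactly \eqref{eq:g}. For $Q<2$ it is the highest intercept of a line of slope $Q$ that some path $s\mapsto\Gamma(x)+X_s(x)$ never goes below. It is finite, as one sees from a typical point of a chaos with parameter between $Q/2$ and $1$.

\subsection{Main result}

\begin{theorem}
\label{T:main}
Let $d\ge1$, and let $X$, $\Gamma$ and $D$ be as in Sec.~\ref{S:fields}. There are numbers $b_Q$ that do not depend on $\Gamma$ or $D$, a continuous distribution function $\Phi_0$, exponentially decaying functions $\Phi_1,\Phi_2,\dots$, and constants $c,C>0$ such that
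\begin{equation}
\Big|\Prob(M_Q\le b_Q+y)-\sum_{j=0}^{p-1}\Phi_j(y)(Q-2)^j\Big|\le C^p\,(p!)^3\,|Q-2|^p\,e^{-c|y|}
\label{eq:main}
\end{equation}
for all $p\ge1$, all $y\in\R$ and all real $Q$ with $0<|Q-2|<c$.
\end{theorem}

Since $Q-2=4\sinh^2(\frac12\ln\beta)$, the expansion of $g_\beta(b_Q+y)$ in $\ln\beta$ has no odd terms. This is the duality to all orders. The coefficients $\Phi_j$ are the same on the two sides of $Q=2$, although the definitions of $M_Q$ are quite different. Taking $p$ to be a small multiple of $|Q-2|^{-1/3}$ gives an error $\exp(-c|Q-2|^{-1/3})$.

The proof occupies Secs.~\ref{S:lin}--\ref{S:cont}. We write
\begin{equation}
\kappa=Q-2,\qquad \ell=|\kappa|^{-1/3},\qquad \lambda=Q^2/4-1,
\end{equation}
and assume that $\ell$ is large. We put $\alpha=\beta$ for $Q>2$ and $\alpha=Q/2$ for $Q<2$. In both cases
\begin{equation}
(1-\alpha)^2\le|\kappa|,\qquad \alpha^2-\alpha Q=-1+O(\kappa),\qquad 2\alpha\le Q .
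\label{eq:alpha}
\end{equation}
Positive constants $c,C$ may change from line to line and never depend on $Q$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Linear equation for the tail}
\label{S:lin}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Standardization and small cubes}

Let $H$ be $H_Q$ plus a constant. We denote this constant by $\omega$ if $Q<2$, and put $\omega=\infty$ if $Q>2$. The function $H$ is stationary, and its restrictions to sets at distance at least one are independent. For each $t$, the construction above provides a copy $H^{(t)}$ of $H$, independent of $\F_t$, such that
\begin{equation}
H(x)>y\iff
\begin{cases}
H^{(t)}(e^{t/d}x)>y+Qt-X_t(x),\ \text{ and}\\
y+Qs-X_s(x)<\omega\ \text{ for all }s\le t .
\end{cases}
\label{eq:rec}
\end{equation}
The same relation connects $H^{(t)}$ with the later copies. When the second condition fails we say that $x$ is absorbed.

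Let $\square=[0,1)^d$ and
\begin{equation}
u(y)=\Prob\big(\sup\nolimits_\square H>y\big).
\end{equation}
We call $H^0$ the shift of $H_Q$ for which
\begin{equation}
\sup_y e^{\alpha y}u(y)=1 .
\label{eq:stand}
\end{equation}
For $Q>2$ this is $H_Q$ itself, because $e^{\beta y}u(y)$ increases to $\E\mu_\beta(\square)=1$. For $Q<2$ the shift exists because $u$ vanishes beyond $\omega$ and is not identically zero. From now on
\begin{equation}
H=H^0+\sigma,\qquad 0\le\sigma\le2\sqrt\ell,\qquad\text{so that}\qquad u(y)\le Ke^{-\alpha y},\quad K=e^{\alpha\sigma}.
\label{eq:K}
\end{equation}

\begin{lemma}
\label{L:small}
Let $q,q'$ be cubes of side $\rho\le1$ at distance at least $\rho$. With $K_\rho=CK\rho^{-C|\kappa|}$,
\begin{equation}
\Prob(\sup\nolimits_qH>y)\le K_\rho\,\rho^d e^{-\alpha y},\qquad
\Prob(\sup\nolimits_qH>y,\ \sup\nolimits_{q'}H>y')\le K_\rho^2\,e^{-\alpha(y+y')}.
\end{equation}
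\end{lemma}

\begin{pf}
Put $\rho=e^{-t/d}$ and fix $x_0\in q$. For $0\le p\le2$, weighting by $e^{pX_t(x_0)-p^2t}$ adds to $X_t$ a function that is maximal at $x_0$. The gradient bound therefore gives $\E\exp(p\sup_qX_t)\le Ce^{p^2t}$.

By \eqref{eq:rec} and \eqref{eq:K}, the conditional probability of the first event given $\F_t$ is at most $K\exp[-\alpha(y+Qt-\sup_qX_t)]$. Its mean is at most $CKe^{-\alpha y}e^{(\alpha^2-\alpha Q)t}$. For two cubes the conditional bounds multiply, since the dilated cubes are at distance at least one. The Cauchy--Schwarz inequality then gives $CK^2e^{-\alpha(y+y')}e^{(4\alpha^2-2\alpha Q)t}$. Now use \eqref{eq:alpha}.
\end{pf}

\subsection{Poisson approximation above a high threshold}

The next lemma removes a region $S$ where the threshold is high. The threshold may be low in the remaining region $U$.

\begin{lemma}
\label{L:poisson}
Let $\delta<1$ be a power of $2$, and let $S,U$ be disjoint finite unions of cubes of the grid of mesh $\delta$. Suppose that $g$ oscillates by at most $\varepsilon\le1$ on each cube, and that $g\ge b$ on $S$. Then
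\begin{multline}
\Big|\Prob(H\le g\text{ on }U\cup S)-\Prob(H\le g\text{ on }U)\,e^{-\int_Su(g)}\Big|\\
\le\int_S\left[u(g-\varepsilon)-u(g+\varepsilon)\right]
+CK_{\delta^2}^2\left(\delta+\delta^{-4d}e^{-\alpha b}\right)\int_{U\cup S}e^{-\alpha g}.
\label{eq:poisson}
\end{multline}
\end{lemma}

\begin{pf}
For a grid cube $q$, let $E_q$ be the event that $H>g$ somewhere in $q$. Put $p_q=\Prob(E_q)$ and $g_q=\inf_qg$. Write $q'\sim q$ for the other cubes of $U\cup S$ at distance less than one from $q$, and let $N_q=\bigcup_{q'\sim q}E_{q'}$.

Divide all cubes into subcubes of side $\delta^2$. Apply the first bound of Lemma~\ref{L:small} to the subcubes of $q$ that touch its boundary. Apply the second to each remaining subcube of $q$, paired with each subcube of each $q'$. This gives
\begin{equation}
\Prob(E_q\cap N_q)\le2d\,K_{\delta^2}\,\delta^{d+1}e^{-\alpha g_q}
+K_{\delta^2}^2\,\delta^{-2d}e^{-\alpha g_q}\sum_{q'\sim q}e^{-\alpha g_{q'}} .
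\label{eq:pair}
\end{equation}

Add the cubes of $S$ to $U$ one at a time. Let $A$ be the event that $H\le g$ on the region present before $q$ is added. Dropping the constraints on the cubes $q'\sim q$ enlarges $A$ by a subset of $N_q$ and makes it independent of $E_q$. Therefore
\begin{equation}
|\Prob(A\setminus E_q)-e^{-p_q}\Prob(A)|\le\Prob(E_q\cap N_q)+p_q\Prob(N_q)+p_q^2 .
\end{equation}
Each cube has at most $C\delta^{-d}$ neighbors, and $e^{-\alpha g_q}\le C\delta^{-d}\int_qe^{-\alpha g}$. By \eqref{eq:pair} and Lemma~\ref{L:small}, the sum of these errors is bounded by the last term of \eqref{eq:poisson}.

It remains to compare $\sum p_q$ with $\int_Su(g)$. Let $p(y)=\Prob(\sup_qH>y)$. Applying \eqref{eq:pair} to the $\delta^{-d}$ cubes of $\square$ with the constant threshold $y$, we get
\begin{equation}
0\le\delta^{-d}p(y)-u(y)\le CK_{\delta^2}^2\left(\delta+\delta^{-4d}e^{-\alpha y}\right)e^{-\alpha y}.
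\end{equation}
Since $p(\sup_qg)\le p_q\le p(g_q)$, the claim follows.
\end{pf}

\subsection{One RG step}

In terms of $v(y)=e^{Qy/2}u(y)$, the fixed point condition becomes linear at large $y$.

\begin{lemma}
\label{L:lin}
Let $H=H^0$ and $r(y)=e^{-cy}+e^{-c(\omega-y)^2}$. For $1\le t\le2$ and $0\le y\le\omega$,
\begin{equation}
\left|v(y)-e^{-\lambda t}\,\E\,v\big(y+X_t(0)\big)\right|\le Cr(y).
\label{eq:lin}
\end{equation}
\end{lemma}

\begin{pf}
By a Gaussian change of measure, the second term on the left equals $e^{Qy/2}e^t\,\E u(y+Qt-X_t(0))$. The exponent $Q/2-\alpha$ is zero for $Q<2$ and is the small number $\sqrt\lambda$ for $Q>2$. Thus it suffices to prove
\begin{equation}
\left|u(y)-e^t\,\E\,u\big(y+Qt-X_t(0)\big)\right|\le Ce^{-\alpha y}r(y).
\label{eq:linu}
\end{equation}
Both terms are at most $Ce^{-\alpha y}$, so we may assume that $y$ and $\omega-y$ are large.

Put $g(x)=y+Qt-X_t(e^{-t/d}x)$ on $e^{t/d}\square$. The second term in \eqref{eq:linu} is $\E\int u(g)$. Let $\Xi=\sup_{s\le2}\sup_\square|X_s|+\sup_\square|\nabla X_t|$, with $s$ restricted to $[0,t]$. Given $\F_t$, both $\int u(g)$ and the probability that $H^{(t)}>g$ somewhere are at most $Ce^{-\alpha y+\Xi}$. The event $\Xi>\min(y/2,\omega-y-6)$ therefore contributes at most $Ce^{-\alpha y}r(y)$.

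Outside this event no point is absorbed and $g\ge y/2$. Apply Lemma~\ref{L:poisson} to $H^{(t)}$ with $U=\emptyset$, with $\delta$ of order $e^{-y/(20d)}$, and with $\varepsilon=Cy\delta$. Take for $S$ the union of the grid cubes inside $e^{t/d}\square$. The omitted layer is covered by grid cubes of total volume $O(\delta)$, to which Lemma~\ref{L:small} applies. Since $K_{\delta^2}\le Ce^{C|\kappa|y}$, this layer and the last term of \eqref{eq:poisson} contribute $O(e^{-\alpha y-cy})$ on average. So does the replacement of $1-e^{-\int u(g)}$ by $\int u(g)$. Finally, shifting the Gaussian density of $X_t(x)$ shows that $\E[u(g-\varepsilon)-u(g+\varepsilon)]\le C\varepsilon e^{-\alpha y}$.
\end{pf}

To obtain a differential equation, define
\begin{equation}
\bar v(y)=\int_1^2e^{-\lambda t}\,\E\,v\big(y+X_t(0)\big)\,dt .
\end{equation}
The integrand solves $\partial_t=\partial_y^2-\lambda$, so $\bar v''-\lambda\bar v$ is the difference of its values at $t=2$ and $t=1$. Lemma~\ref{L:lin} now yields, for $H=H^0$,
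\begin{equation}
|v-\bar v|\le Cr,\qquad |\bar v''-\lambda\bar v|\le Cr\qquad\text{on }[0,\omega].
\label{eq:ode}
\end{equation}
The exact solutions correspond to $u=e^{-\beta y}$ and $u=e^{-y/\beta}$, the two exponents familiar from the tail of the chaos at fixed $\beta$ \cite{RV,Wong}. We shall write them through
\begin{equation}
S_\lambda(y)=\frac{\sinh(\sqrt\lambda\,y)}{\sqrt\lambda},
\end{equation}
which is an entire function of $Q$ and $y$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Beyond the linear region}
\label{S:stop}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now follow each point through the scales until its threshold reaches a high level $B$, where Lemma~\ref{L:poisson} applies. We call a real $Q$ \emph{admissible for $B$} if $B\le\ell\le4B$, and assume this throughout the section. Set
\begin{equation}
\tau=d\ln2,\qquad J=\lfloor B^3/(100\tau)\rfloor,\qquad \delta=2^{-\lceil B/(10d)\rceil}.
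\end{equation}
Then $|\kappa|J\tau\le1/100$ and $K_{\delta^2}\le e^{C\sqrt B}$. Such factors, and powers of $B$, will be absorbed into bounds of the form $e^{-cB}$.

\subsection{Paths of the threshold}

Let $g$ be a function on $D$ with $|g|\le4B$ and Lipschitz constant at most $B$. For $0\le j\le J$ put
\begin{equation}
Y_j(x)=g(x)+2j\tau-X_{j\tau}(x),\qquad I=\int_De^{-\alpha g}.
\end{equation}
These paths do not depend on $Q$. The threshold met by $H^{(j\tau)}(2^jx)$ in \eqref{eq:rec} is $Y_j(x)+\kappa j\tau$. A $j$-cube is a cube of the grid of mesh $2^{-j}\delta$, and $U_0$ is the union of the $0$-cubes contained in $D$.

By the gradient bound and a union bound, each $Y_j$ has Lipschitz constant at most $2^jB^2$, except with probability $e^{CB^3-cB^4}\le e^{-cB}I$. We call the typical event regular, and include its complement in the errors without further mention. On it, $Y_0,\dots,Y_j$ oscillate by at most $\varepsilon=CB^2\delta$ on each $j$-cube.

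Let $\Prob_x$ have density $e^{\alpha X_t(x)-\alpha^2t}$ on $\F_t$. Under $\Prob_x$, the sequence $Y_j(x)$ is a Gaussian random walk whose steps have variance $2\tau$ and mean $2(1-\alpha)\tau=O(B^{-3/2})$. For $A\in\F_{j\tau}$,
\begin{equation}
\E\left[2^{jd}e^{-\alpha Y_j(x)};A\right]=e^{(1-\alpha)^2j\tau}e^{-\alpha g(x)}\,\Prob_x(A)\le Ce^{-\alpha g(x)}\,\Prob_x(A).
\label{eq:tilt}
\end{equation}
If $Y_j<-w$ somewhere, regularity gives $\int_D2^{jd}e^{-\alpha Y_j}\ge cB^{-2d}e^{\alpha w}$. Markov's inequality then shows that, for $0\le w\le B$,
\begin{equation}
\Prob\big(\min\nolimits_j\inf\nolimits_DY_j<-w\big)\le CB^{2d+3}e^{-\alpha w}I .
\label{eq:barrier}
\end{equation}

Points whose threshold remains low for all $J$ steps are negligible:
\begin{equation}
\Prob\Big(\exists x\in U_0:\ \max\nolimits_jY_j(x)\le5B,\ \ H^{(J\tau)}(2^Jx)>Y_J(x)-1\Big)\le e^{-cB}I .
\label{eq:conf}
\end{equation}
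Indeed, by \eqref{eq:barrier} we may assume that all $Y_j\ge-B$. On the $J$-cube of such a point, all paths then stay in $[-B-1,5B+1]$. Sum the first bound of Lemma~\ref{L:small} over these cubes and use \eqref{eq:tilt}. The result is at most $CKI$ times the largest probability that the walk stays in this interval for $J$ steps. The walk leaves it with probability at least $c$ in each block of $\lceil B^2\rceil$ steps, and there are at least $cB$ blocks. This proves \eqref{eq:conf}.

As a first consequence, the absorbing wall is far away:
\begin{equation}
\omega\ge4\ell .
\label{eq:omega}
\end{equation}
It suffices to check this for $H^0$. Suppose that $\omega<4\ell$, and take $B=\ell$, the unit cube for $D$, and $g=y$ with $|y|\le4\ell$. By \eqref{eq:rec}, any point with $H(x)>y$ is counted in \eqref{eq:conf}, so $e^{\alpha y}u(y)\le e^{-c\ell}$. The same bound is trivial for $y<-4\ell$ and for $y\ge\omega$. This contradicts \eqref{eq:stand}.

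\subsection{Reduction to a stopping line}

For $j=1,\dots,J$, divide $U_{j-1}$ into $j$-cubes. Those with $\inf Y_j<B$ form $U_j$. Those on which $B\le Y_j\le2B$ form $S_j$. The others are discarded. For a function $f$ define
\begin{equation}
\Lambda[f]=\sum_{j=1}^J2^{jd}\int_{S_j}f\big(Y_j(x)+\kappa j\tau\big)\,dx .
\label{eq:Lambda}
\end{equation}
The sets $S_j$ depend on $X$, $g$, $D$ and $B$, but not on $Q$.

\begin{lemma}
\label{L:stop}
If $|g|\le B$ and $g$ has Lipschitz constant at most $B$, then
\begin{equation}
\left|\Prob(H\le g\text{ on }D)-\E\,e^{-\Lambda[u]}\right|\le e^{-cB}I .
\end{equation}
\end{lemma}

\begin{pf}
The set $D\setminus U_0$ is covered by $0$-cubes of total volume $O(\delta)$, and $e^{-\alpha\inf g}\le CB^dI$. By Lemma~\ref{L:small} we may replace $D$ by $U_0$.

Let $A_j(U)$ be the event that $H^{(j\tau)}(2^jx)\le Y_j(x)+\kappa j\tau$ for all $x\in U$. Let $\Lambda_j$ be the sum of the first $j$ terms of $\Lambda[u]$, and put
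\begin{equation}
P_j=\E\left[e^{-\Lambda_j};A_j(U_j)\right].
\end{equation}
Then $P_0=\Prob(H\le g\text{ on }U_0)$. Points of $U_j$ have $Y_0,\dots,Y_j\le B+1$, so \eqref{eq:conf} gives $|P_J-\E e^{-\Lambda[u]}|\le e^{-cB}I$. It remains to bound each $|P_j-P_{j-1}|$ by $e^{-cB}I$.

By \eqref{eq:rec}, the events $A_{j-1}(U_{j-1})$ and $A_j(U_j\cup S_j)$ differ only if $H^{(j\tau)}$ exceeds its threshold at a point that is discarded or absorbed during step $j$. In view of \eqref{eq:omega}, the $j$-cube $q$ of that point then satisfies
\begin{equation}
\Omega_q:=\sup_{(j-1)\tau\le s\le j\tau}\ \sup_q\,|X_s-X_{(j-1)\tau}|\ge B/2 .
\end{equation}
Given $\F_{j\tau}$, the probability of such an exceedance is at most
\begin{equation}
CK\sum_qe^{\Omega_q}\mathbf 1_{\{\Omega_q\ge B/2\}}\int_q2^{jd}e^{-\alpha Y_{j-1}} .
\end{equation}
Each $\Omega_q$ is independent of $\F_{(j-1)\tau}$ and has a Gaussian tail. By \eqref{eq:tilt} the mean of this sum is at most $e^{-cB}I$.

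Next, condition on $\F_{j\tau}$ and apply Lemma~\ref{L:poisson} to $H^{(j\tau)}$, with $U=2^jU_j$, $S=2^jS_j$ and $b=B-1$. This replaces $A_j(U_j\cup S_j)$ by $A_j(U_j)$ with the additional weight $e^{-(\Lambda_j-\Lambda_{j-1})}$. For $B-1\le y\le2B+1$, Eqs.~\eqref{eq:linu} and \eqref{eq:omega} show that $u$ is close to its Gaussian average, whence
\begin{equation}
u(y-\varepsilon)-u(y+\varepsilon)\le CK(\varepsilon+e^{-cB})e^{-\alpha y}.
\end{equation}
The error in \eqref{eq:poisson} is therefore at most $e^{-cB}\int_D2^{jd}e^{-\alpha Y_j}$, and \eqref{eq:tilt} completes the proof.
\end{pf}

We record two consequences for $H=H^0$. Let $m=\sup_{[B-1,2B+1]}v$. For any fixed $0<\eta<1$ and large $B$,
\begin{subequations}
\begin{align}
v(y)&\le Cm+e^{-cB}\qquad\text{for }y\le B,\label{eq:m1}\\
v(\eta B)&\le C\eta\,m+e^{-c_\eta B},\label{eq:m2}
\end{align}
\end{subequations}
where $C$ does not depend on $\eta$.

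The first bound is trivial for $y<-B$. Otherwise apply Lemma~\ref{L:stop} on the unit cube with $g=y$, noting that $e^{\alpha y}$ and $e^{Qy/2}$ are comparable for $|y|\le3B$. The events $\{x\in S_j\}$ are disjoint, so \eqref{eq:tilt} gives $\E\Lambda[u]\le Cme^{-\alpha y}$. This proves \eqref{eq:m1}.

For \eqref{eq:m2}, first exclude the event \eqref{eq:barrier} with $w=\eta B$. The bound on the mean of $\Lambda[u]$ then gains a factor, namely the probability that the walk started at $\eta B$ reaches $B$ before going below $-\eta B$. The exit time has mean $O(B^2)$, so the accumulated drift and the overshoot both have mean $O(B^{1/2})$. By optional stopping this probability is at most $3\eta$.

\subsection{The tail has one free parameter}

For complex $Q$ and $a$, define
\begin{equation}
u_{Q,a}(y)=e^{-Qy/2}S_\lambda(y+a).
\end{equation}

\begin{lemma}
\label{L:tail}
For each real $Q\ne2$ close to $2$, one can choose the shift $\sigma$ in \eqref{eq:K} and a real number $a(Q)$ such that $a(Q)/\ell\to0$ as $Q\to2$, and
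\begin{equation}
|u(y)-u_{Q,a(Q)}(y)|\le e^{C\sqrt\ell}\,e^{-(1+c)y}\qquad\text{for }2\sqrt\ell\le y\le3\ell .
\label{eq:tail}
\end{equation}
\end{lemma}

\begin{pf}
Start with $H=H^0$ and $B=\ell$. Let $V$ solve $V''=\lambda V$ with the same value and derivative as $\bar v$ at $3\ell$. By \eqref{eq:ode} and variation of constants,
\begin{equation}
|v(y)-V(y)|\le Cr(y)+C\,\Big|\int_{3\ell}^y|S_\lambda(y-z)|\,r(z)\,dz\Big|\qquad\text{on }[0,\omega].
\label{eq:duh}
\end{equation}
By \eqref{eq:omega} this is at most $Ce^{-cy}$ on $[0,3\ell]$. Put $n=|V(0)|+\ell|V'(0)|$. Since $\lambda\ell^2=O(1/\ell)$, we have
\begin{equation}
V(y)=V(0)+V'(0)y+O(n/\ell)\qquad\text{on }[0,3\ell].
\label{eq:affine}
\end{equation}
As $v$ is bounded on $[\ell,2\ell]$, it follows that $n\le C$.

We claim that $n\ge e^{-\sqrt\ell}$, and suppose the contrary.

If $Q>2$, then $|S_\lambda(y)|\le\ell^{3/2}e^{\sqrt\lambda|y|}$. By \eqref{eq:duh}, $e^{-\sqrt\lambda y}v(y)\le1/2$ for all $y\ge3\ell$. But this quantity equals $e^{\beta y}u(y)$, which tends to $1$.

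If $Q<2$, then $|S_\lambda|\le2\ell^{3/2}$. By \eqref{eq:duh}, $v\le e^{-\sqrt\ell/2}$ on $[\ell-1,\omega-\ell^{1/3}]$. Since $u$ is nonincreasing and vanishes beyond $\omega$, we get $v\le e^{\ell^{1/3}-\sqrt\ell/2}$ on all of $[\ell-1,\infty)$. By \eqref{eq:m1}, $v$ is then small everywhere, contradicting \eqref{eq:stand}. This proves the claim.

Exponentially small errors are now negligible compared with $n$. Equations \eqref{eq:m2} and \eqref{eq:affine}, together with $v\ge0$, give $|V(0)|\le C\eta n$ for each fixed $\eta$ and large $\ell$. Thus $V(0)=o(n)$, and $v(\ell)\ge0$ forces $V'(0)=(1+o(1))\,n/\ell$. Consequently
\begin{equation}
V(y)=A\,S_\lambda(y+a'),\qquad a'=o(\ell),\qquad A=(1+o(1))\,n/\ell .
\end{equation}
Shifting $H^0$ by $\sigma$ replaces $v(y)$ by $e^{Qy/2}u(y-\sigma)=e^{Q\sigma/2}v(y-\sigma)$. Choose $e^{Q\sigma/2}=1/A$, which gives $0\le\sigma\le2\sqrt\ell$, and put $a(Q)=a'-\sigma$.
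\end{pf}

We keep this shift from now on, and define $b_Q$ by $H=H_Q-b_Q$. It does not depend on $\Gamma$, $D$ or $B$. So far, the distribution of the maximum has been expressed through $Q$ and one more number $a(Q)$, whose dependence on $Q$ is still unknown.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Continuation through the freezing point}
\label{S:cont}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Matching condition}

Fix a large $B$, and let $Q$ and $a$ be complex with
\begin{equation}
|Q-2|<2B^{-3},\qquad |a|\le B/10 .
\label{eq:poly}
\end{equation}
Let $\Lambda_{Q,a}=\Lambda[u_{Q,a}]$, with the complex $\kappa$ used in \eqref{eq:Lambda}. For $B\le y\le2B$ and $j\le J$ we have $|\kappa j\tau|\le1/50$ and
\begin{equation}
\frac{u_{Q,a}(y+\kappa j\tau)}{ye^{-y}}=e^{-\kappa j\tau}\left(1+\frac ay\right)\left(1+O(1/B)\right).
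\end{equation}
This ratio is within $1/5$ of $1$. With $\Lambda_*=\Lambda_{2,0}\ge0$, it follows that $|\Lambda_{Q,a}-\Lambda_*|\le\Lambda_*/5$. In particular, $\Lambda_{Q,a}$ has nonnegative real part. Hence
\begin{equation}
G(Q,a;g)=\E\,e^{-\Lambda_{Q,a}}
\end{equation}
is holomorphic in $(Q,a)$ and satisfies
\begin{equation}
|G|\le1,\qquad |1-G|\le2\,\E\min(1,\Lambda_*).
\label{eq:Gup}
\end{equation}
For real $Q$ and $a$ we also have
\begin{equation}
1-G\ge\tfrac12\,\E\min(1,\Lambda_*).
\label{eq:Glow}
\end{equation}

Let $Q$ be admissible. By \eqref{eq:tail} and \eqref{eq:tilt}, replacing $u$ by $u_{Q,a(Q)}$ changes $\Lambda$ by at most $e^{-cB}I$ in mean. Lemma~\ref{L:stop} therefore becomes
\begin{equation}
\Prob(H\le g\text{ on }D)=G(Q,a(Q);g)+O(e^{-cB}I).
\label{eq:rep}
\end{equation}

The number $a(Q)$ is determined by consistency, since \eqref{eq:rep} must reproduce the tail from which it was built. Take the unit cube and the constant threshold $z=\eta B$, with $\eta$ small and fixed. Put
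\begin{equation}
\Psi(Q,a)=e^{Qz/2}\left[1-G(Q,a;z)\right].
\end{equation}
For admissible $Q$, Eqs.~\eqref{eq:tail} and \eqref{eq:rep} give
\begin{equation}
\Psi(Q,a(Q))=S_\lambda(z+a(Q))+O(e^{-c_\eta B}).
\label{eq:match}
\end{equation}
The right side is at most $2z$ for large $B$. Using one admissible $Q$ in \eqref{eq:Glow}, we get $\E\min(1,\Lambda_*)\le5ze^{-z}$. By \eqref{eq:Gup}, $|\Psi|\le11z$ on the whole complex domain \eqref{eq:poly}.

On this domain $S_\lambda(z+a)=z+a+O(1)$. With $\eta=1/1300$, the holomorphic function
\begin{equation}
\Theta(Q,a)=a+\Psi(Q,a)-S_\lambda(z+a)
\end{equation}
therefore satisfies $|\Theta|\le13z=B/100$. Cauchy's estimate gives $|\partial_a\Theta|\le1/5$ for $|a|\le B/20$, so $\Theta(Q,\cdot)$ is a contraction of that disc into itself. Its fixed point $a_B(Q)$ is a uniform limit of iterates, and is holomorphic for $|Q-2|<2B^{-3}$. By \eqref{eq:match}, $a(Q)$ is an approximate fixed point, and hence
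\begin{equation}
|a(Q)-a_B(Q)|\le e^{-cB}\qquad\text{for admissible }Q .
\label{eq:aB}
\end{equation}
The same function $a_B$ serves for admissible $Q$ on both sides of $2$.

\subsection{Holomorphic approximation of the distribution}

We return to the given $D$ and $\Gamma$, and write $F_Q(y)=\Prob(M_Q\le b_Q+y)$. With a small constant $c_1>0$, define
\begin{equation}
f_B(Q,y)=
\begin{cases}
\E\left[G(Q,a_B(Q);y-\Gamma)\,;\ \|\Gamma\|\le B/2\right],&|y|\le c_1B,\\
\mathbf 1_{\{y>0\}},&|y|>c_1B,
\end{cases}
\end{equation}
where the expectation is over $\Gamma$. This function is holomorphic and bounded by $1$ for $|Q-2|<2B^{-3}$. We claim that
\begin{equation}
|F_Q(y)-f_B(Q,y)|\le Ce^{-c(B+|y|)}\qquad\text{for admissible }Q\text{ and all }y .
\label{eq:approx}
\end{equation}

For $|y|\le c_1B$, use \eqref{eq:rep} and \eqref{eq:aB}, together with the Cauchy estimate $|\partial_aG|\le20/B$. The mean of $I$ is at most $Ce^{c_1B}$, which is harmless if $c_1$ is small.

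For $y>c_1B$, Eq.~\eqref{eq:K} and a covering by unit cubes give $1-F_Q(y)\le CKe^{-\alpha y}$, which suffices.

For $y<-c_1B$, put $t=\theta|y|$ with $\theta$ small and fixed. Except with probability $Ce^{-ct}$, we have $y-\Gamma+Qs-X_s\le0$ on $D$ for all $s\le t$, and then no point is absorbed. The set $e^{t/d}D$ contains at least $ce^t$ unit cubes at mutual distance at least one. By \eqref{eq:rec},
\begin{equation}
F_Q(y)\le Ce^{-ct}+\exp\left(-ce^tu(0)\right).
\end{equation}
For any fixed small $\eta'>0$ and large $B$, Eq.~\eqref{eq:tail} gives $u(0)\ge u(\eta'B)\ge e^{-2\eta'B}$. Choosing $\eta'\le\theta c_1/4$ makes $u(0)\ge e^{-t/2}$, and \eqref{eq:approx} follows.

\subsection{The expansion}

We now let $B$ run through the powers of $2$, starting from a large $B_0$. Put $h_B=f_B-f_{B/2}$ for $B>B_0$, and $h_{B_0}=f_{B_0}-\mathbf 1_{\{y>0\}}$. Each $h_B$ is holomorphic and bounded by $2$ for $|\kappa|<2B^{-3}$, and vanishes for $|y|>c_1B$.

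The points of the segment $B^{-3}/8\le\kappa\le B^{-3}$ are admissible for both $B$ and $B/2$. By \eqref{eq:approx}, $|h_B|\le Ce^{-cB}$ there. After rescaling by $B^3$, the disc and the segment are independent of $B$. We apply the two-constants theorem \cite{Ransford}: a holomorphic function bounded by $2$ on the disc and by $\epsilon<1$ on the segment is bounded by $2\epsilon^\vartheta$ on a given smaller disc, where $\vartheta>0$ depends only on the geometry. This gives
\begin{equation}
|h_B(Q,y)|\le Ce^{-c(B+|y|)}\qquad\text{for }|\kappa|\le\tfrac32B^{-3}.
\label{eq:hB}
\end{equation}
The Taylor coefficients of $h_B$ at $\kappa=0$ therefore obey
\begin{equation}
|h_{B,j}(y)|\le Ce^{-c(B+|y|)}\left(\tfrac23B^3\right)^j .
\label{eq:coef}
\end{equation}
We define
\begin{equation}
\Phi_0=\mathbf 1_{\{y>0\}}+\sum_Bh_{B,0},\qquad \Phi_j=\sum_Bh_{B,j}\quad(j\ge1).
\end{equation}
These series converge, and $\Phi_j$ decays exponentially in $y$ for $j\ge1$.

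Given a real $Q$ close to $2$, it is admissible for the largest dyadic $B\le\ell$. By \eqref{eq:approx},
\begin{equation}
F_Q=\mathbf 1_{\{y>0\}}+\sum_{B\le\ell}h_B(Q,y)+O\left(e^{-c(\ell+|y|)}\right).
\end{equation}
For $B\le\ell$ we have $B^3|\kappa|\le1$, and \eqref{eq:coef} bounds the Taylor remainder $\sum_{j\ge p}h_{B,j}\kappa^j$ by $Ce^{-c(B+|y|)}(B^3|\kappa|)^p$. For $B>\ell$ we have $B^3|\kappa|>1$, and the same quantity bounds the polynomial $\sum_{j<p}h_{B,j}\kappa^j$. Since $\ell^3|\kappa|=1$, the left side of \eqref{eq:main} is at most
\begin{equation}
Ce^{-c|y|}|\kappa|^p\Big(e^{-c\ell}\ell^{3p}+\sum_Be^{-cB}B^{3p}\Big)\le C^p(p!)^3|\kappa|^pe^{-c|y|}.
\end{equation}
Finally, the case $p=1$ shows that $\Phi_0$ is the uniform limit of the continuous distribution functions $F_Q$, $Q>2$. It is therefore itself a continuous distribution function. This completes the proof of Theorem~\ref{T:main}.

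%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Consequences and examples}
\label{S:ex}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{General logarithmic covariances}

Let $D\subset\R^d$ be a domain as in Sec.~\ref{S:fields}, and let $D'$ be a compact neighborhood of it. Consider a centered Gaussian field with covariance
\begin{equation}
\mathcal C(x,x')=-2d\ln|x-x'|+w(x,x'),
\label{eq:cov}
\end{equation}
where $w$ is $C^\infty$ near $D'\times D'$. We call it nondegenerate if $\langle\rho,\mathcal C\rho\rangle>0$ for every nonzero $\rho$ in the Sobolev space $H^{-d/2}$ with support in $D'$. The suitably normalized planar free field with Dirichlet boundary conditions is an example, on a compact subdomain or along a smooth arc in the interior.

\begin{corollary}
After a dilation of space, every nondegenerate field \eqref{eq:cov} has on $D$ the law of $\Gamma+X$ as in Sec.~\ref{S:fields}. Theorem~\ref{T:main} therefore applies to its generating function $g_\beta$.
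\end{corollary}

\begin{pf}
The argument is a variant of the decompositions in \cite{JSW,AJJ}. Choose for $k$ a Wendland function \cite{Wendland}, whose Fourier transform is bounded above and below by multiples of $(1+|\xi|)^{-2\nu}$, with $\nu$ large. Let $\mathcal C_t$ be the covariance of the increments of $X$ after time $t$. Away from $\xi=0$, the Fourier transform of $-2d\ln|x|-\mathcal C_t$ is
\begin{equation}
2\int_{-\infty}^te^{-s}\hat k(e^{-s/d}\xi)\,ds .
\end{equation}
Let $0\le\chi\le1$ be smooth, compactly supported and equal to $1$ near the origin. Let $L_t$ be the stationary kernel whose Fourier transform is $\chi$ plus $1-\chi$ times this integral. Then $\mathcal C-\mathcal C_t=L_t+w_t$, where $w_t$ converges in $C^\infty$ to some $w_\infty$. For $t\ge0$, $\hat L_t$ is at least $c(1+|\xi|)^{-2\nu}$, and it increases to a function $\hat L_\infty$ comparable with $(1+|\xi|)^{-d}$.

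Suppose that $L_t+w_t$ fails to be positive semidefinite on $D'$ along a sequence $t\to\infty$. Take measures $\rho_t$ on $D'$, of norm one in $H^{-\nu}$, on which the form is negative. Pass to a weak limit $\rho$. The terms $\langle\rho_t,w_t\rho_t\rangle$ converge to $\langle\rho,w_\infty\rho\rangle$ by smoothness. Fatou's lemma gives $\rho\in H^{-d/2}$ and $\langle\rho,\mathcal C\rho\rangle\le0$, so $\rho=0$. Then $\langle\rho_t,w_t\rho_t\rangle\to0$ while $\langle\rho_t,L_t\rho_t\rangle\ge c$, a contradiction.

For large $t$, the kernel $\mathcal C-\mathcal C_t$ is thus a $C^4$ covariance on $D'$. It defines a field $\Gamma$ that is Lipschitz on $D$. Dilation by $e^{t/d}$ turns $\mathcal C_t$ into the covariance of $X$. A change of regularization only multiplies $Z_\beta$ by a constant \cite{Ber}, which is absorbed in $b_Q$.
\end{pf}

\subsection{Cumulants of the free energy}

Integrating \eqref{eq:main} against powers of $y$ gives expansions of the same form for the moments of $M_Q-b_Q$. Such expansions are preserved by sums and products, so they hold for the cumulants as well. For $Q>2$, the variable $M_Q$ has the law of $\beta^{-1}(\ln Z_\beta+\mathcal G)$, where $\mathcal G$ is an independent standard Gumbel variable. The $m$th cumulant of $\mathcal G$ is $(m-1)!\,\zeta(m)$ for $m\ge2$.

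\begin{corollary}
\label{C:cum}
In the setting of Theorem~\ref{T:main}, let $c_m(\beta)$ be the $m$th cumulant of $\beta^{-1}\ln Z_\beta$, with $m\ge2$. As $\beta\uparrow1$, the sum $c_m(\beta)+(m-1)!\,\zeta(m)\beta^{-m}$ has an asymptotic expansion in integer powers of $\beta+1/\beta-2$. In particular,
\begin{equation}
c_m(\beta)=c_m(1^-)-m!\,\zeta(m)\,(1-\beta)+O\left((1-\beta)^2\right).
\end{equation}
\end{corollary}

The values $c_m(1^-)$ depend on the covariance, the domain and the dimension, but the slopes are universal. For instance, the variance of the free energy always reaches the freezing point with slope $\pi^2/3$.

\subsection{Example: periodic $1/f$ noise}

Take $D=\R/4\mathbb Z$ and a smooth $k$. Let the nonzero Fourier modes of $\Gamma$ have the variances that the scales $s<0$ would contribute to \eqref{eq:X}, and let its zero mode vanish. Then $\Gamma+X$ has covariance
\begin{equation}
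-2\ln\left|2\sin\frac{\pi(x-x')}4\right|+\sigma_0^2,\qquad \sigma_0^2=\tfrac12\hat k(0).
\end{equation}
This is $1/f$ noise plus an independent Gaussian constant. By the Fyodorov--Bouchaud formula \cite{FB}, proved by Remy \cite{Remy}, the partition function of the noise is a constant times $\mathcal E^{-\beta^2}$, where $\mathcal E$ is a standard exponential variable.

For $Q>2$ and $m\ge2$, the $m$th cumulant of $M_Q$ is therefore $(m-1)!\,\zeta(m)(\beta^m+\beta^{-m})+\sigma_0^2\delta_{m,2}$. This is a polynomial in $Q$, so the expansion of each cumulant terminates. Theorem~\ref{T:main} carries it over to $Q<2$.

\begin{corollary}
For this field and fixed $m\ge2$, the $m$th cumulant of
\begin{equation}
\sup_{x\in D}\ \inf_{s\ge0}\left[\Gamma(x)+X_s(x)-2s\cos\theta\right]
\end{equation}
equals, as $\theta\downarrow0$,
\begin{equation}
2\,(m-1)!\,\zeta(m)\cos(m\theta)+\sigma_0^2\delta_{m,2}+O\left(e^{-c\,\theta^{-2/3}}\right).
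\end{equation}
\end{corollary}

The error terms cannot all vanish. Otherwise the moment generating function in the variable $s$ would be, up to a factor without zeros or poles, the product of the Euler gamma functions at $1-se^{i\theta}$ and $1-se^{-i\theta}$. This product has poles at $s=e^{\pm i\theta}$ and no real singularity, which is impossible for the transform of a probability law. For $Q<2$, the agreement with the continued fixed line thus holds to all orders but is not exact.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and outlook}
\label{S:end}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For the logarithmically correlated fields of Sec.~\ref{S:fields}, the fixed line of the RG is parametrized near the freezing point by the speed $Q$, to all orders. The mechanism requires no exact solution. The tail obeys a linear equation that does not distinguish $\beta$ from $1/\beta$, the rest of the distribution is a functional of the tail, and the matching of the two is nondegenerate. Nothing in this description is singular at $Q=2$, which is why the same expansion governs the problem with an absorbing wall.

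The main open question is whether the series converges for $Q>2$. A proof along the present lines would have to keep $B$ fixed and sum all corrections to the Poisson approximation. One may also ask whether the exponent $1/3$ can be raised to $1/2$, the value suggested by the distance of order $|Q-2|^{-1/2}$ at which the continued tail changes sign.

Two extensions are natural. Allowing logarithmic singularities in $\Gamma$ would give the continuation of correlation functions of Liouville type in any dimension. Allowing the speed to vary slowly would connect the coefficients $\Phi_j$ with the size dependence of the ordinary maximum, whose centering moves with a speed slightly below $2$. Neither extension is carried out here.

\end{document}
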